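# Team Decision Problems with Amplitude-Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear quadratic team problems for time-invariant systems in which the disturbance is bounded at every time instant. The players have different partial measurements, may use arbitrary nonlinear and time-varying decisions, and minimize the worst-case long-run average cost. We first let the disturbance range over an ellipsoid, and show that $\mathcal H_\infty$ design is optimal up to an absolute constant. The constant does not depend on the plant, on any dimension, or on the number of players. We then allow $M$ quadratic constraints on the disturbance. A scaled $\mathcal H_\infty$ design is within a factor $O(\sqrt{M\log M})$ of the optimal cost, and there are problems in which all linear decisions lose a factor of order $\sqrt M$. Finally, we carry the results over to output feedback control, with one controller or with a partially nested information structure.

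## I. Introduction

This paper concerns distributed decisions against a disturbance that is only known to satisfy given quadratic constraints at every time instant. Loads, quantization errors and sensor tolerances are usually specified in this way. The plant is linear and time-invariant, and the cost is the long-run average of a quadratic form. The question is how much a team loses by using linear decisions.

For Gaussian disturbances nothing is lost, by Radner [1] for static teams and by Ho and Chu [2] for partially nested ones. The same is true for the worst-case energy gain, by [3] for one decision maker and by [4] for static teams. Gattami [5] connected the two settings by testing worst-case designs against Gaussian disturbances. He also asked for an $\mathcal S$-procedure for teams, that is, a way to enforce one quadratic inequality whenever another holds.

Pointwise bounds go back to Witsenhausen [6] and are less well understood. With output feedback, the exact solution is a dynamic program whose state is a set [7]. Nonlinear controllers can be strictly better for a peak cost [8], while affine ones are optimal for a class of scalar problems [9]. For state feedback, lower bounds for individual instances are computed in [10]. A nonlinear finite-horizon state feedback for matched disturbances is given in [11], where an $\mathcal H_\infty$ problem appears as a formal steady-state limit.

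The closest general guarantees are the approximate $\mathcal S$-lemma [12] and the near-optimality of linear estimates [13]. Both lose a factor logarithmic in the number of constraints. Since every time step adds constraints, these factors diverge with the horizon. The following example shows that long horizons do create a new effect.

**Example 1.** Let $\theta_1,\dots,\theta_k,\pi$ be linearly independent over the rationals. The disturbance $w=(x_1,\dots,x_k,v_0,\dots,v_k)$ has $M=2k+1$ components, each in $[-1,1]$ at every time. One player estimates $x$, with error $z=x-u$, from the present and past values of

$$
\begin{aligned}
y_0(t)&=x_1(t)+\dots+x_k(t)+\sqrt k\,v_0(t),\\
y_j(t)&=x_j(t)-2\cos\theta_j\,x_j(t-1)+x_j(t-2)+\delta v_j(t),\qquad j=1,\dots,k.
\end{aligned}
$$

For small $\delta>0$, a nonlinear estimator achieves $|z(t)|^2\le 6\sqrt k$ at all times. Every linear estimator has worst-case average cost at least $2k/\pi$. This is proved in Theorem 3.

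Thus the loss can be a power of $M$ rather than a logarithm. We show that it is nevertheless bounded in terms of $M$ alone. Let $J_\star$ be the optimal cost over all decisions, and let $\gamma_\star$ be the optimal scaled $\mathcal H_\infty$ norm. For one constraint, Theorem 1 gives

$$
\gamma_\star/100\ \le\ \sqrt{J_\star}\ \le\ \gamma_\star .
$$

For $M$ constraints, Theorem 2 gives $\gamma_\star^2\le O(\sqrt{M\log M})\,J_\star$, which matches Example 1 up to $\sqrt{\log M}$. To our knowledge, no bound independent of the horizon and the dimensions was known even for one player with output feedback. The results amount to an approximate $\mathcal S$-procedure for teams, valid against all nonlinear decisions, for constraints that act on the disturbance alone.

As in [5], we let nature randomize. Gaussian disturbances are not admissible, and once they are clipped a linear decision need no longer be a best response. We therefore replace Radner's theorem by a trace identity that holds for nonlinear decisions. We then concentrate the dual solution of the $\mathcal H_\infty$ problem on a single time scale, and confine the associated Gaussian process to the constraint set at a small cost in Fisher information.

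## II. Notation

| Symbol | Meaning |
|---|---|
| $q$ | The unit delay, also used as the variable on the unit circle. |
| system | A formal series $P=\sum_{k\ge0}P_kq^k$ with real matrix coefficients, acting by convolution on signals that vanish for $t<0$. |
| $\int$ | The mean over the unit circle. |
| $[Z]_T$ | The block Toeplitz matrix $(Z_{a-b})_{0\le a,b<T}$ of $Z=\sum_kZ_kq^k$. |
| $\lVert z\rVert_T$ | $(\sum_{t<T}\lvert z(t)\rvert^2)^{1/2}$, where $\lvert\cdot\rvert$ is the Euclidean norm. |
| $\lVert A\rVert,\ \lVert A\rVert_1$ | The largest singular value and the sum of the singular values. |
| $\lVert P\rVert_\infty$ | The induced $\ell_2$ norm ($\mathcal H_\infty$ norm), possibly infinite. |
| $A^*,\ \mathbf{Tr},\ \mathbf E$ | Conjugate transpose, trace and expectation. |
| $p_\alpha$ | The Poisson kernel $(1-\lvert\alpha\rvert^2)/\lvert q-\alpha\rvert^2$, for $\lvert\alpha\rvert<1$. |
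| $\tilde p_\alpha$ | $(p_\alpha+p_{\bar\alpha})/2$. |
| $\Delta$ | The set of $\lambda\in\mathbb R^M$ with $\lambda_j>0$ and $\sum_j\lambda_j=1$. |

## III. Linear Quadratic Minimax Team Theory

Let $Q_1,\dots,Q_M\succeq0$ be nonzero $n\times n$ matrices with a positive definite sum. Put

$$
|w|_j=(w^*Q_jw)^{1/2},\qquad W=\{w\in\mathbb R^n:\ |w|_j\le1,\ j=1,\dots,M\}.
$$

The team problem is

$$
\begin{aligned}
J_\star=\inf_\mu\ &J(\mu),\qquad J(\mu)=\sup_{w(t)\in W}\ \limsup_{T\to\infty}\frac1T\|z\|_T^2\\
\text{subject to }\ &z=Pw+\textstyle\sum_{i=1}^NB_iu_i\\
&y_i=C_iw\\
&u_i(t)=\mu_{i,t}(y_i(0),\dots,y_i(t)),\quad i=1,\dots,N.
\end{aligned}\tag{1}
$$

The $\mu_{i,t}$ are Borel functions. The systems $P,B_i,C_i$ need not be stable or finite-dimensional. Measurements that depend on the decisions are treated in Section VII. We assume throughout that for some $\kappa$,

$$
\|u\|_T\le\kappa(\|z\|_T+\|w\|_T)\quad\text{for all }u,w,T.\tag{2}
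$$

This holds whenever the cost contains a positive definite penalty on $u$, and in estimation problems such as Example 1. The value of $\kappa$ does not enter the theorems.

For $\lambda\in\Delta$, let $Q_\lambda=\sum_j\lambda_jQ_j$ and

$$
\gamma(\lambda)=\inf_{K_1,\dots,K_N}\Big\|\Big(P+\sum_iB_iK_iC_i\Big)Q_\lambda^{-1/2}\Big\|_\infty,\qquad
\gamma_\star=\inf_{\lambda\in\Delta}\gamma(\lambda),\tag{3}
$$

where the $K_i$ are systems. Admissible disturbances satisfy $\|Q_\lambda^{1/2}w\|_T^2\le T$. Hence the linear time-invariant decisions $u_i=K_iy_i$ cost at most the square of the norm in (3), and

$$
J_\star\le\gamma_\star^2.\tag{4}
$$

To reverse this inequality we start from the dual of (3). For a Laurent polynomial $Z$ with real matrix coefficients, let $\langle P,Z\rangle=\sum_{k\ge0}\mathbf{Tr}\,P_kZ_{-k}$ be the constant term of $\mathbf{Tr}\,PZ$. We call $Z$ a *certificate* if each $C_iZB_i$ contains only strictly positive powers of $q$. Certificates form a linear space that is closed under multiplication by real scalar polynomials in $q$.

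**Proposition 1.** *If $0<\gamma<\gamma(\lambda)$, there is a certificate $Z$ with $\langle P,Z\rangle=\gamma$ and $\int\|Q_\lambda^{1/2}Z\|_1<1$.*

**Proof.** By a change of coordinates in $w$, assume $Q_\lambda=I$. If the claim fails, then $\langle P,Z\rangle\le\gamma\int\|Z\|_1$ for all certificates. The Hahn–Banach theorem gives a matrix function $G$ with $\|G(q)\|\le\gamma$ almost everywhere and $\operatorname{Re}\int\mathbf{Tr}\,GZ=\langle P,Z\rangle$ for all certificates. After averaging $G(q)$ with $\overline{G(\bar q)}$, its Fourier coefficients are real. Every $Z$ with only positive powers is a certificate with $\langle P,Z\rangle=0$. Hence $G$ is a system, and $\|G\|_\infty\le\gamma$.

Regard $\sum_iB_iK_iC_i=G-P$ as linear equations for the coefficients of the $K_i$. Each equation involves finitely many unknowns. A finite linear combination of the equations has the form

$$
\sum_i\langle B_iK_iC_i,Z\rangle=\langle G-P,Z\rangle .
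$$

If the left side vanishes identically, then $Z$ is a certificate and the right side vanishes too. Sending left sides to right sides therefore defines a linear functional on a space of linear forms in the unknowns. Extend it to all finite linear forms. Its values on the unknowns solve the equations. Thus $\gamma(\lambda)\le\gamma$, a contradiction. ∎

A *team policy on horizon $T$* is a Borel map $w\mapsto u$ on $W^T$ in which $u_i(t)$ depends only on $(C_iw)(0),\dots,(C_iw)(t)$.

**Proposition 2.** *If $J(\mu)<J$, then for every $T$ there is a team policy on horizon $T$ with $\|z\|_T^2\le JT$ on $W^T$. It can be taken linear if every $\mu_{i,t}$ is affine.*

**Proof.** Suppose every finite admissible history had an admissible continuation of $T$ steps that cost more than $JT$ over those steps. Concatenating these would give $J(\mu)\ge J$. So there is a history all of whose continuations $w\in W^T$ cost at most $JT$.

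By time invariance, this history only adds fixed offsets to $z$ and to the $y_i$ during the continuation. The decisions made there form a team policy $u(w)$. The policy $(u(w)-u(-w))/2$ produces, with no offset, the output $(z(w)-z(-w))/2$. This output has norm at most $\sqrt{JT}$. ∎

Linear time-invariant decisions cannot change the pairing of the closed loop with a certificate. The next result shows that nonlinear decisions cannot change it either, apart from boundary terms.

**Proposition 3.** *Let $J>J_\star$. For every $T$ there is a smooth map $\bar z$ on a neighborhood of $(0.99W)^T$ such that, for all $w\in(0.99W)^T$ and every certificate $Z$,*

$$
\|\bar z(w)\|_T^2\le JT,\qquad \mathbf{Tr}\big(D\bar z(w)[Z]_T\big)=T\langle P,Z\rangle+O(\sqrt T).\tag{5}
$$

*Here $D\bar z$ is the Jacobian, and the implied constant does not depend on $T$ or $w$.*

**Proof.** Take a policy from Proposition 2. By (2), $\|u\|_T=O(\sqrt T)$ on $W^T$. Let $\eta(0),\dots,\eta(T-1)$ be independent, with a fixed smooth even density supported in $0.005W$. Put $\bar u(w)=\mathbf E\,u(w+\eta)$ and

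$$
\bar z(w)=\mathbf E\,z(w+\eta)=Pw+\sum_iB_i\bar u_i(w).
$$

These maps are smooth and the first bound in (5) holds. Differentiating the density shows that each partial derivative of $\bar u$ is $O(\sqrt T)$. Also $\bar u_i(t)$ still depends only on $(C_iw)(0),\dots,(C_iw)(t)$. So at each $w$ there are matrices $K_{i,t,h}$ with

$$
\frac{\partial\bar u_i(t)}{\partial w(a)}=\sum_{h=a}^tK_{i,t,h}\,C_{i,h-a}.\tag{6}
$$

The trace in (5) equals $\mathbf{Tr}([P]_T[Z]_T)+\sum_{i,t}e_{i,t}$. The first term is $T\langle P,Z\rangle+O(1)$, and

$$
e_{i,t}=\sum_{a=0}^{t}\ \sum_{b=t}^{T-1}\mathbf{Tr}\Big(\frac{\partial\bar u_i(t)}{\partial w(a)}Z_{a-b}B_{i,b-t}\Big).
$$

Choose $d\ge0$ with $Z_k=0$ for $k<-d$. Only terms with $b-a\le d$ contribute, so $e_{i,t}=O(\sqrt T)$. If $d\le t<T-d$, the restrictions $a\ge0$ and $b<T$ are redundant. Then (6) gives

$$
e_{i,t}=\sum_{h=0}^t\mathbf{Tr}\big(K_{i,t,h}\,(C_iZB_i)_{h-t}\big)=0,
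$$

because $Z$ is a certificate. At most $2d$ values of $t$ remain. ∎

## IV. Construction of Bounded Disturbances

We will integrate (5) by parts against a density $\rho$ of admissible disturbances, as in the van Trees inequality [14]. This requires $[Z]_T^*s$ to be of size $\sqrt T$, where $s=-\nabla\ln\rho$ is the *score* of $\rho$.

An arbitrary certificate will not do. It may be spread over many narrow frequency bands, and a sum of many incommensurate sinusoids has a peak far above its root mean square. We first show that one band is enough.

**Proposition 4.** *If $0<\gamma<\gamma(\lambda)$, there are $|\alpha|<1$ and a certificate $Y$ such that $\langle P,Y\rangle\ge\gamma/10$ and $\|Q_\lambda^{1/2}Y(q)\|_1<\tilde p_\alpha(q)$ on the unit circle.*

**Proof.** Take $Z$ from Proposition 1 and let $\omega=\|Q_\lambda^{1/2}Z\|_1$. This function is continuous and $\omega(\bar q)=\omega(q)$. Choose a trigonometric polynomial that exceeds $\omega$ and has mean at most one. By the Fejér–Riesz theorem it equals $|F|$, where $F$ is the square of a polynomial without zeros in the closed disc.

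Only finitely many of the real numbers $c_k=\langle P,q^kZ\rangle$, $k\ge0$, are nonzero. Put $\phi=F^{-1}\sum_kc_kq^{-k}$. Then $\int\phi F=\gamma$, and for every bounded analytic $f=\sum_kf_kq^k$,

$$
L(f):=\sum_kc_kf_k=\int\phi Ff .
$$

Since $5e/\ln4<10$, Proposition 6 in the Appendix gives $\alpha$, $\epsilon>0$ and a bounded analytic $g$ with $|g|\le(1-\epsilon)p_\alpha$ and $\operatorname{Re}\int\phi g>\gamma/10$.

The Fejér means of $g/F$ are polynomials, and their values under $L$ tend to $\int\phi g$. Their moduli are bounded by the Fejér means of the continuous function $(1-\epsilon)p_\alpha/|F|$, which converge uniformly. So some polynomial $h$ has $\operatorname{Re}L(h)>\gamma/10$ and $|h|\omega<p_\alpha$.

The real polynomial $f(q)=(h(q)+\overline{h(\bar q)})/2$ then satisfies $L(f)>\gamma/10$ and $|f|\omega<\tilde p_\alpha$. Take $Y=fZ$. ∎

**Proposition 5.** *Let $0<\gamma<\gamma(\lambda)$. There are a certificate $Y$, an integer $\ell$ and numbers $a_j>0$ with*

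$$
\langle P,Y\rangle\ge\gamma/10,\qquad\sum_j\lambda_ja_j^2\le81,
$$

*and with the following property. For every multiple $T$ of $\ell$ and all $\varepsilon_j>0$ with $\sum_j\varepsilon_j\le1$, there is a random $w\in\mathbb R^{nT}$, with a smooth compactly supported density and score $s$, such that*

$$
|w(t)|_j\le a_j\Big(1+\sqrt{\ln(1/\varepsilon_j)}\Big)\ \text{ for all }t,j,\qquad
\mathbf E\big|[Y]_T^*s\big|^2\le1.21\,T.\tag{7}
$$

**Proof.** The statement is invariant under changes of coordinates in $w$, so let $Q_\lambda=I$. Take $Y$ and $\alpha$ from Proposition 4. Let $\ell$ be the smallest of $1,2,4,\dots$ with $\ell(1-|\alpha|)\ge1/128$. Then $\tilde p_\alpha\le2/(1-|\alpha|)\le256\ell$. If $\ell>1$, we also have $\ell(1-|\alpha|)<1/64$.

*Step 1: a Gaussian process.* On the unit circle define

$$
\Sigma=(YY^*)^{1/2}+\tfrac1n\big(\tilde p_\alpha-\|Y\|_1\big)I,\qquad\Sigma'=(Y^*Y)^{1/2}.
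$$

Both have real Fourier coefficients. Moreover $\Sigma\succ0$ and $\mathbf{Tr}\,\Sigma'\le\mathbf{Tr}\,\Sigma=\tilde p_\alpha$. The singular value decomposition of $Y$ shows that

$$
\begin{bmatrix}\Sigma&Y\\Y^*&\Sigma'\end{bmatrix}\succeq0,
$$

and the same inequality follows for the Toeplitz matrices. Put $S=[\Sigma]_T\succ0$ and $H=[Y]_T^*S^{-1/2}$. A Schur complement gives $HH^*\preceq[\Sigma']_T$, so

$$
\mathbf{Tr}\,HH^*\le T,\qquad\|H\|^2\le256\ell.\tag{8}
$$

Let $\xi$ be the real centered stationary Gaussian process with spectral density $\Sigma$. Define

$$
\sigma_j^2=\mathbf E|\xi(0)|_j^2,\qquad m_j=\mathbf E\max_{0\le t<\ell}|\xi(t)|_j,\qquad a_j=m_j+6\sigma_j .
$$

Then $\sum_j\lambda_j\sigma_j^2=\int\tilde p_\alpha=1$.

*Step 2: the maximum over $\ell$ steps.* The process $\xi$ has the law of $\sqrt2\operatorname{Re}\eta$, where $\eta$ is circular complex Gaussian with spectral density $(p_\alpha/\tilde p_\alpha)\Sigma$. The trace of this density is $p_\alpha$. Hence the stationary process $\zeta(t)=e^{\mathrm it\arg\alpha}\eta(t)$, with $\arg0=0$, satisfies

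$$
\mathbf E|\zeta(k)-\zeta(0)|^2=2(1-|\alpha|^k)\le2k(1-|\alpha|).
$$

For $1\le h\le\log_2\ell$, let $d_{jh}^2=\mathbf E|\zeta(2^{-h}\ell)-\zeta(0)|_j^2$. Then $\sum_j\lambda_jd_{jh}^2\le2^{1-h}/64$.

Expand $t<\ell$ in binary. This writes $\zeta(t)-\zeta(0)$ as a sum that contains, for each $h$, at most one of $2^{h-1}$ fixed increments of length $2^{-h}\ell$. A circular Gaussian vector satisfies $\mathbf E|X|^4\le2(\mathbf E|X|^2)^2$. So the expected maximum of $|\cdot|_j$ over these increments is at most $2^{h/4}d_{jh}$, and

$$
m_j\le\sqrt2\Big(\sigma_j+\sum_h2^{h/4}d_{jh}\Big).
$$

Minkowski's inequality now gives

$$
\Big(\sum_j\lambda_jm_j^2\Big)^{1/2}\le\sqrt2+\frac14\sum_{h\ge1}2^{-h/4}<3,
$$

and therefore $\sum_j\lambda_ja_j^2\le(3+6)^2$.

*Step 3: confinement.* Write $(\xi(t))_{0\le t<T}=S^{1/2}g$ with $g$ standard Gaussian, and cut the horizon into $T/\ell$ blocks of length $\ell$. For each block and each $j$, the maximum of $|\xi(t)|_j$ over the block is a seminorm of $g$. It has mean $m_j$ and Lipschitz constant at most $\sigma_j$.

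Apply Proposition 7 in the Appendix to these seminorms, with $t_j=5+\sqrt{2\ln(1/\varepsilon_j)}$. Since $(e^{t_j^2/2}-1)^{-1}<4\cdot10^{-6}\varepsilon_j$, we get a smooth compactly supported $\psi$ with

$$
\mathbf E\,\psi(g)^2=1,\qquad\mathbf E|\nabla\psi(g)|^2\le4\cdot10^{-6}\,T/\ell .\tag{9}
$$

On the support of $\psi$, for all $t$ and $j$,

$$
|\xi(t)|_j\le m_j+\sigma_j(1+t_j)\le a_j\Big(1+\sqrt{\ln(1/\varepsilon_j)}\Big).
$$

Let $x$ have density $\psi^2$ with respect to the law of $g$, and put $w=S^{1/2}x$. The first part of (7) holds.

The score of $w$ is $s=S^{-1/2}(x-2\nabla\psi(x)/\psi(x))$. Thus, with $\psi$ evaluated at $g$,

$$
\mathbf E\big|[Y]_T^*s\big|^2\le\mathbf E|H(g\psi-2\nabla\psi)|^2 .
$$

Gaussian integration by parts gives $\mathbf E\,g^*H^*H\,\nabla(\psi^2)=\mathbf E\,\psi^2|Hg|^2-\mathbf{Tr}\,HH^*$. Expanding the square, we obtain

$$
\mathbf E|H(g\psi-\nabla\psi)|^2=\mathbf{Tr}\,HH^*+\mathbf E|H\nabla\psi|^2 .
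$$

By (8) and (9), $\mathbf E|H\nabla\psi|^2\le0.032^2\,T$. The triangle inequality gives

$$
\big(\mathbf E|[Y]_T^*s|^2\big)^{1/2}\le(1+2\cdot0.032)\sqrt T\le1.1\sqrt T .\qquad∎
$$

## V. Team Decision Problems with One Quadratic Constraint

We can now prove the main result. Infinite values are allowed in its statement.

**Theorem 1.** *For every team problem (1) that satisfies (2) and has $M=1$,*

$$
\gamma_\star/100\le\sqrt{J_\star}\le\gamma_\star .
$$

*Thus no nonlinear or time-varying decisions improve on the worst-case root mean square cost of $\mathcal H_\infty$ design by more than a factor 100.*

**Proof.** By (4), it suffices to show that $\gamma\le100\sqrt J$ whenever $0<\gamma<\gamma_\star$ and $J>J_\star$. Take $\bar z$ from Proposition 3. Take $Y$ and $w$ from Proposition 5 with $\varepsilon_1=1$. Then $|w(t)|_1\le9$, so $cw\in(0.99W)^T$ for $c=0.11$. Integration by parts and (5) give

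$$
\mathbf E\,\bar z(cw)^*[Y]_T^*s=c\,\mathbf E\,\mathbf{Tr}\big(D\bar z(cw)[Y]_T\big)\ge cT\gamma/10-O(\sqrt T).\tag{10}
$$

By the Cauchy–Schwarz inequality, (5) and (7), the left side is at most $1.1\,T\sqrt J$. Divide by $T$ and let $T\to\infty$ through multiples of $\ell$. This gives $0.011\,\gamma\le1.1\sqrt J$. ∎

## VI. Team Decision Problems with Several Quadratic Constraints

With several constraints, different multipliers $\lambda$ may call for different frequency bands, and nature has to superpose them. Their costs add like powers, but their amplitudes add linearly. The proof below therefore uses a sparse selection of bands.

**Theorem 2.** *There is an absolute constant $c_0$ such that every team problem (1) that satisfies (2) obeys*

$$
J_\star\le\gamma_\star^2\le c_0\sqrt{M\ln(eM)}\;J_\star .
$$

**Proof.** Fix $0<\gamma<\gamma_\star$ and $J>J_\star$, and put $\Lambda=\ln(eM)$.

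*Step 1: a balanced list.* Let $\mathcal A$ be the set of vectors $(a_1^2,\dots,a_M^2)$ supplied by Proposition 5 as $\lambda$ ranges over $\Delta$. Its convex hull contains a point with all coordinates below 100. Otherwise, separation would give a probability vector $\nu$ with $\nu^*x\ge100$ for all $x\in\mathcal A$. The multipliers $\lambda_j=0.9\nu_j+0.1/M$ would then satisfy $\lambda^*x\ge90$ on $\mathcal A$, contrary to Proposition 5.

By Carathéodory's theorem, this point is a convex combination of at most $M+1$ elements of $\mathcal A$. List an element of weight $r$ exactly $\lfloor4Mr\rfloor$ times. The list has at least $2M$ entries. Write $a_{ij}$ for the numbers of entry $i$, and put $v_{ij}=a_{ij}/(20\sqrt M)$. Then $\sum_iv_{ij}^2\le1$ for each $j$, so fewer than $M$ entries have $\sum_jv_{ij}^2>1$. Keeping $M$ of the others, we have

$$
\sum_iv_{ij}^2\le1,\qquad\sum_jv_{ij}^2\le1,\qquad i,j=1,\dots,M.
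$$

For entry $i$, use $\varepsilon_j=v_{ij}^2$ in (7). Its disturbance satisfies

$$
|w(t)|_j\le20\sqrt M\,b_{ij},\qquad b_{ij}=v_{ij}\Big(1+\sqrt{2\ln(1/v_{ij})}\Big).
$$

*Step 2: a sparse selection.* We have $b_{ij}\le2\sqrt{v_{ij}}\le2$. If $v_{ij}\ge1/M$, then also $b_{ij}\le2\sqrt\Lambda\,v_{ij}$. So in all cases $b_{ij}\le2\sqrt\Lambda\,v_{ij}+2/\sqrt M$. For a uniformly random $i$, it follows that

$$
\mathbf E\,b_{ij}^2\le16\Lambda/M,\qquad\mathbf E\,b_{ij}\le4\sqrt{\Lambda/M}.
$$

Draw $k=\lceil\sqrt{M/\Lambda}\,\rceil\le2\sqrt{M/\Lambda}$ entries independently and uniformly, and let $R_j$ be the sum of their numbers $b_{ij}$. Put $\beta=\Lambda/8$. Since $e^x\le1+x+x^2e^x$ for $x\ge0$,

$$
\ln\mathbf E\,e^{\beta R_j}\le k\Big(4\beta\sqrt{\Lambda/M}+16\beta^2e^{2\beta}\Lambda/M\Big)\le\Lambda+\Lambda^{5/2}M^{-1/4}\le\Lambda+c_1,
$$

where $c_1$ is absolute. Therefore

$$
\mathbf E\max_jR_j\le(\ln M+\Lambda+c_1)/\beta\le16+8c_1=:c_2 .
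$$

Fix a draw with $\max_jR_j\le c_2$. It does not depend on $T$.

*Step 3: superposition.* Let $T$ be a common multiple of the block lengths of the drawn entries. Let $w^1,\dots,w^k$ be independent disturbances for these entries, with certificates $Y^h$ and scores $s^h$. For $c=0.99/(20c_2\sqrt M)$, the sum $w=c\sum_hw^h$ lies in $(0.99W)^T$. Integrating by parts in each $w^h$, as in (10), gives

$$
\mathbf E\,\bar z(w)^*\sum_h[Y^h]_T^*s^h\ge ckT\gamma/10-O(\sqrt T).
$$

The scores are independent and have mean zero, so the left side is at most $1.1\,T\sqrt{kJ}$. Letting $T\to\infty$, we get

$$
\gamma^2\le\frac{121\,J}{c^2k}\le c_0\sqrt{M\Lambda}\,J .\qquad∎
$$

**Remark.** Our constraints restrict nature. They differ from the simultaneous worst-case objectives of [5, Theorem 4], which we do not use and which does not hold as stated. Indeed, take three planar unit vectors $e_j$ at mutual angles $2\pi/3$. The midrange $u$ of the numbers $e_j^*x$ satisfies $(e_j^*x-u)^2\le\frac34|x|^2$ for all $j$ and $x$. No linear $u=Kx$ does, because the mean of $|e_j-K^*|^2$ is at least one.

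The power of $M$ in Theorem 2 cannot be improved, whichever linear design is used.

**Theorem 3.** *In Example 1, $J_\star\le6\sqrt k$ for all sufficiently small $\delta>0$. All affine decisions, time-varying or not, have $J(\mu)\ge2k/\pi$.*

**Proof.** At time $t$, choose the admissible disturbance history of least norm that agrees with the measurements, and let $u(t)$ be its value $\hat x(t)$. The difference $e(h)=x(t+h)-\hat x(t+h)$, for $h\le0$, satisfies

$$
|e_j(h)|\le2,\qquad\Big|\sum_je_j(h)\Big|\le2\sqrt k,\qquad|e_j(h)-2\cos\theta_j\,e_j(h-1)+e_j(h-2)|\le2\delta .\tag{11}
$$

We claim that for small $\delta$, (11) implies $\sum_j|e_j(0)|\le3\sqrt k$. If not, a pointwise limit gives a solution of (11) with $\delta=0$ and $\sum_j|e_j(0)|\ge3\sqrt k$. Then $e_j(h)=A_j\cos(\theta_jh+\varphi_j)$ with $A_j\ge0$ and $\sum_jA_j\ge3\sqrt k$. By Kronecker's theorem, $\sup_{h\le0}\sum_je_j(h)=\sum_jA_j$, which contradicts (11). Hence $|z(t)|^2\le2\sum_j|e_j(0)|\le6\sqrt k$.

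Now let $\mu$ be affine with $J(\mu)<J$. Proposition 2 gives a linear policy whose closed loop $z=Gw$ satisfies $|Gw|^2\le JT$ on $W^T$. Fix an integer $m\ge2/\delta$. With independent standard Gaussian variables $g_j,g_j'$, put

$$
x_j(t)=\min(1,t/m)\,(g_j\cos\theta_jt+g_j'\sin\theta_jt),\qquad t\ge0 .
$$

The filter in $y_j$ removes the sinusoid and leaves a term with standard deviation at most $2/m$. We can therefore choose $v_0,\dots,v_k$ so that all measurements vanish and all coordinates of the Gaussian vector $w$ have variance at most one. Then $z=x$, and $\mathbf E|Gw|^2\ge k(T-m)$.

Following Nesterov [15], replace each coordinate of $w$ by its sign times its standard deviation. The result $w'$ lies in $W^T$, and $w'-\sqrt{2/\pi}\,w$ is uncorrelated with $w$. So

$$
JT\ge\mathbf E|Gw'|^2\ge\frac2\pi k(T-m).
$$

Let $T\to\infty$. ∎

**Remark.** Time invariance cannot be dropped from Theorem 1. Feed the $M$ components of Example 1 one at a time through a single scalar input bounded by one. Evaluate $y$ and $z$ once every $M$ steps, with $y=0$ and $z=u$ in between. This periodic plant has one constraint, and linear decisions lose a factor of at least $\sqrt k/(3\pi)$.

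## VII. Distributed Linear Quadratic Control with Bounded Disturbances

In feedback control the measurements depend on earlier decisions. Replace the measurements in (1) by

$$
y_i=C_iw+\sum_{j=1}^ND_{ij}u_j,\tag{12}
$$

where the systems $D_{ij}$ have no constant term. The signal $y_i$ collects everything that player $i$ receives, including delayed measurements of other players.

We call (12) *partially nested* if, whenever $D_{ij}$ has a nonzero coefficient at $q^k$, there is a system $E$ with $q^ky_j=Ey_i$ for all $w$ and $u$. This is the time-invariant form of the condition of [2]: a player who is affected by a decision has the measurements on which it was based. It always holds when $N=1$.

**Theorem 4.** *Theorems 1 and 2 hold for partially nested measurements (12), with $\gamma_\star$ given by (3). The closed loop in (3) is realized by the linear time-invariant controller*

$$
u=K(I+DK)^{-1}y,\qquad K=\mathbf{diag}(K_1,\dots,K_N),
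$$

*in which $u_i(t)$ is determined by $y_i(0),\dots,y_i(t)$.*

**Proof.** We use the reduction of [2]. Let $\check y_i=C_iw$. Taking $u=0$ in the definition gives $q^k\check y_j=E\check y_i$. So if $u_j(t-k)$ appears in $y_i(t)$, the history of $y_j$ up to $t-k$ is a function of that of $y_i$ up to $t$. The same holds for $\check y_j$ and $\check y_i$.

Fix decisions based on the $y_i$. By induction on $t$, equation (12) shows that $y_i(t)$, and hence $u_i(t)$, is a function of $\check y_i(0),\dots,\check y_i(t)$. Conversely, fix decisions based on the $\check y_i$. The same induction, applied to $\check y_i=y_i-\sum_jD_{ij}u_j$, shows that $u_i(t)$ is a function of $y_i(0),\dots,y_i(t)$.

The two problems thus have the same achievable maps $w\mapsto z$. Finally, $u=K\check y$ is equivalent to $u=K(I+DK)^{-1}y$. ∎

For instance, consider the standard output feedback problem

$$
x(t+1)=Ax(t)+Bu(t)+d(t),\qquad y(t)=Cx(t)+v(t),\qquad x(0)=0,
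$$

with $z=(x,u)$ and $|d(t)|^2+|v(t)|^2\le1$. A finite gain from $(d,v)$ to $z$ means internal stability here. So $\gamma_\star$ is the usual optimal $\mathcal H_\infty$ level, which is computed by semidefinite programming [16]. By Theorem 4, every causal controller has worst-case average cost at least $\gamma_\star^2/10^4$, whatever the matrices and their sizes.

## VIII. Conclusions

For time-invariant linear quadratic teams with static or partially nested information, the optimal cost under an amplitude bound is within an absolute constant of the squared optimal $\mathcal H_\infty$ norm. Nonlinear decisions can therefore gain only a bounded factor. With $M$ quadratic constraints, their largest possible gain lies between constant multiples of $\sqrt M$ and $\sqrt{M\log M}$.

We have not optimized the constant 100, and the factor $\sqrt{\log M}$ between the two bounds remains open. So does the version of the question in [5] in which the constraint on nature depends on the decisions.

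## References

[1] R. Radner, "Team decision problems," *Ann. Math. Statist.*, vol. 33, 1962.

[2] Y.-C. Ho and K.-C. Chu, "Team decision theory and information structures in optimal control problems, Part I," *IEEE Trans. Automat. Control*, vol. 17, 1972.

[3] P. P. Khargonekar and K. Poolla, "Uniformly optimal control of linear time-invariant plants: nonlinear time-varying controllers," *Systems Control Lett.*, vol. 6, 1986.

[4] A. Gattami, B. Bernhardsson and A. Rantzer, "Robust team decision theory," *IEEE Trans. Automat. Control*, vol. 57, 2012.

[5] A. Gattami, "Team decision problems with convex quadratic constraints," arXiv:1506.00777, 2015.

[6] H. S. Witsenhausen, "A minimax control problem for sampled linear systems," *IEEE Trans. Automat. Control*, vol. 13, 1968.

[7] D. P. Bertsekas and I. B. Rhodes, "Sufficiently informative functions and the minimax feedback control of uncertain dynamic systems," *IEEE Trans. Automat. Control*, vol. 18, 1973.

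[8] A. A. Stoorvogel, "Nonlinear $L_1$ optimal controllers for linear systems," *IEEE Trans. Automat. Control*, vol. 40, 1995.

[9] D. Bertsimas, D. A. Iancu and P. A. Parrilo, "Optimality of affine policies in multistage robust optimization," *Math. Oper. Res.*, vol. 35, 2010.

[10] T. H. Summers and P. J. Goulart, "Performance bounds for constrained linear min-max control," arXiv:1307.2087, 2013.

[11] D. Mannini and J. B. Rawlings, "Disturbance attenuation regulator II: Stage bound finite horizon solution," arXiv:2601.10869, 2026.

[12] A. Nemirovski, C. Roos and T. Terlaky, "On maximization of quadratic form over intersection of ellipsoids with common center," *Math. Program.*, vol. 86, 1999.

[13] A. Juditsky and A. Nemirovski, "Near-optimality of linear recovery from indirect observations," *Math. Stat. Learn.*, vol. 1, 2018.

[14] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

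[15] Yu. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optim. Methods Softw.*, vol. 9, 1998.

[16] P. Gahinet and P. Apkarian, "A linear matrix inequality approach to $H_\infty$ control," *Int. J. Robust Nonlinear Control*, vol. 4, 1994.

[17] R. R. Coifman, "A real variable characterization of $H^p$," *Studia Math.*, vol. 51, 1974.

[18] F. F. Bonsall, "Boundedness of Hankel matrices," *J. London Math. Soc.*, vol. 29, 1984.

[19] N. Th. Varopoulos, "The Helson–Szegő theorem and $A_p$-functions for Brownian motion and several variables," *J. Funct. Anal.*, vol. 39, 1980.

[20] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions," *Far East J. Theor. Stat.*, vol. 48, 2014.

[21] D. Faifman and I. Polterovich, "The Faber–Krahn position of convex bodies and Gaussian measure inequalities," arXiv:2607.21539, 2026.

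## Appendix

### A. Analytic Functions

The following is a form of the atomic decomposition of $H^1$ [17], related to Bonsall's test for Hankel operators [18]. To obtain an explicit constant, we prove it with the holomorphic martingales of [19].

**Proposition 6.** *Let $F$ be a polynomial without zeros in the closed unit disc, and let $\phi$ be continuous on the circle. Let $\beta$ be the supremum of $|\int\phi g|$ over all bounded analytic $g$ that satisfy $|g|\le p_\alpha$ almost everywhere on the circle for some $\alpha$. Then*

$$
\Big|\int\phi F\Big|\le\frac{5e}{\ln4}\,\beta\int|F| .
$$

**Proof.** Let $X_t$ be planar Brownian motion started at $0$ and stopped on the circle, and put $F^\#=\sup_t|F(X_t)|$. Doob's $L^p$ inequality for the martingale $F^{1/p}(X_t)$ gives, as $p\to\infty$, the bound $\mathbf EF^\#\le e\int|F|$.

Fix $r\in[0,1]$ and put $L_k=4^{k+r}$. Let $k_0$ be the largest integer with $L_{k_0}\le|F(0)|$. Let $\tau_k\le\infty$ be the first time at which $|F(X_t)|\ge L_k$, so that $\tau_{k_0}=0$. Put $b_{k_0}=0$, and $b_k=F(X_{\tau_k})$ for $k>k_0$. Then $F(X_\infty)$ is the finite sum of the variables

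$$
U_k=F(X_{\tau_{k+1}})-b_k,\qquad k\ge k_0 .
$$

We have $|U_k|\le5L_k$. Also $U_k=0$ unless $|X_{\tau_k}|<1$, and in that case $F^\#\ge L_k$.

Condition on the path up to $\tau_k$, with $\alpha=X_{\tau_k}$ inside the disc. By the strong Markov property, $X_\infty$ has density $p_\alpha$. So there is a function $g$ with $|g|\le5L_kp_\alpha$ such that the conditional mean of $U_kf(X_\infty)$ is $\int fg$ for every continuous $f$. For $m\ge1$, optional stopping applied first to $q^m$ and then to $(F-b_k)q^m$ gives

$$
\int q^mg=(F(\alpha)-b_k)\alpha^m=0,
$$

since either $b_k=F(\alpha)$ or $\alpha=0$. Thus $g$ is bounded analytic, and $|\int\phi g|\le5L_k\beta$. Summing over $k$,

$$
\Big|\int\phi F\Big|\le5\beta\,\mathbf E\sum_{k:\,L_k\le F^\#}L_k .
$$

The average of the last sum over $r\in[0,1]$ is $F^\#/\ln4$. ∎

### B. Gaussian Measures

We use two known inequalities.

- *Concentration.* If $g$ is a standard Gaussian vector and $V$ is $\sigma$-Lipschitz, then $\Pr(V(g)>\mathbf EV(g)+\sigma t)\le e^{-t^2/2}$ for $t>0$.
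- *Gaussian correlation* (Royen [20]). If $X$ is a centered Gaussian vector and $A,B$ are closed convex sets symmetric about the origin, then $\Pr(X\in A\cap B)\ge\Pr(X\in A)\Pr(X\in B)$.

The passage from Gaussian correlation to subadditivity of Dirichlet eigenvalues, used below, appears in [21].

**Proposition 7.** *Let $g$ be a standard Gaussian vector. For $i=1,\dots,k$, let $V_i$ be a seminorm with Lipschitz constant at most $\sigma_i>0$, let $t_i>0$, and put*

$$
R_i=\mathbf EV_i(g)+\sigma_i(1+t_i),\qquad\Omega_i=\{V_i<R_i\}.
$$

*For an open set $\Omega$, let $\nu(\Omega)$ be the infimum of $\mathbf E|\nabla\psi(g)|^2$ over $\psi\in C_c^\infty(\Omega)$ with $\mathbf E\psi(g)^2=1$. Then*

$$
\nu(\Omega_1\cap\dots\cap\Omega_k)\le\sum_i\frac1{e^{t_i^2/2}-1}.
$$

**Proof.** The function $\min\{1,(R_i-V_i)_+/\sigma_i\}$ is 1-Lipschitz and vanishes outside $\Omega_i$. It is therefore a limit of functions in $C_c^\infty(\Omega_i)$ in the Gaussian Sobolev norm. By concentration, it equals one and has zero gradient outside a set of probability at most $e^{-t_i^2/2}$. Hence $\nu(\Omega_i)\le(e^{t_i^2/2}-1)^{-1}$.

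It remains to show that $\nu$ is subadditive on these sets. Let $X$ be the stationary Ornstein–Uhlenbeck process with generator $\nabla^2-x\cdot\nabla$. Let $\mathcal L$ be minus this generator, with Dirichlet conditions on $\Omega$. The bottom of the spectrum of $\mathcal L$ is $\nu(\Omega)$. With the Gaussian inner product on $\Omega$, the probability that $X$ stays in $\Omega$ during $[0,\tau]$ is

$$
S_\Omega(\tau)=(1,e^{-\tau\mathcal L}1)\le e^{-\tau\nu(\Omega)} .
$$

For $\psi$ as in the definition of $\nu$, positivity of the semigroup and Jensen's inequality give

$$
\max\psi^2\cdot S_\Omega(\tau)\ge(\psi,e^{-\tau\mathcal L}\psi)\ge\exp\big(-\tau\,\mathbf E|\nabla\psi(g)|^2\big).
$$

So $\nu(\Omega)=-\lim_{\tau\to\infty}\tau^{-1}\ln S_\Omega(\tau)$.

Sample $X$ at finitely many times in $[0,\tau]$. Apply the Gaussian correlation inequality to the $k$ events that $V_i\le R_i-\epsilon$ at all sampling times. Refining the sampling and then letting $\epsilon\to0$, we obtain

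$$
S_{\Omega_1\cap\dots\cap\Omega_k}(\tau)\ge\prod_iS_{\Omega_i}(\tau).
$$

Take logarithms, divide by $\tau$ and let $\tau\to\infty$. ∎
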